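# Super-efficient Credible Intervals in High Dimensional Regression: the Song–Liang Conjecture and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Liang conjectured that consistent Bayesian point estimation in high-dimensional linear regression forces the credible intervals of the false covariates to be super-efficient. We determine how far this holds for equal-tailed intervals. Suppose that the design obeys an upper sparse eigenvalue bound and that the regression function and noise level are estimated consistently, uniformly over sparse vectors. If each coefficient has a symmetric unimodal prior given the other parameters, the conjecture is true: for all but a vanishing fraction of the false covariates, the interval contains zero and has length $o(n^{-1/2})$. Under an arbitrary prior, at most one credible level above $1/2$ gives intervals that are both honest and of length $O(n^{-1/2})$ at the false covariates. One such level is possible, so the conjecture is false in general. For a normalized Gaussian design with $p\ge(1+c)n$, known noise level, and $s$ polynomially bounded nonzero coefficients with $s\log p=o(n)$, we construct a proper prior whose posterior mean converges at rate $\sqrt{s\log p/n}$ and whose intervals at a prescribed level are honest for every coefficient, with no beta-min condition.

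## 1 Introduction

When covariates outnumber observations, one wants both an accurate fit and a valid interval for each coefficient. Consider the linear regression
$$y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1.1}$$
where $X$ is $n\times p$ and the true coefficient vector has at most $s$ nonzero entries. Frequentists use two procedures: a regularized estimator for the fit, and its de-biased version for the intervals [14, 19]. A Bayesian analysis draws both from one posterior.

Spike-and-slab priors [3] and continuous shrinkage priors [13] attain the nearly optimal contraction rate $\sqrt{s\log p/n}$. Song and Liang [13] also approximated the shape of the posterior, assuming an independent prior with a very narrow peak and a flat tail, and a beta-min condition. They found that the credible intervals of false covariates are *super-efficient*: very narrow, with coverage tending to one. In their Section 2.3 they conjectured that this happens whenever consistent point estimation and credible intervals are obtained together, and suggested that valid intervals then require a separate procedure. The conjecture is stated informally. We take super-efficiency to mean that the interval contains zero and has length $o(n^{-1/2})$, with probability tending to one.

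In this paper we prove three results. The first two assume uniform consistency for the regression function and the noise level, and an upper sparse eigenvalue bound.

1. The conjecture holds, for all but a vanishing fraction of the false covariates, under every prior with symmetric unimodal conditionals. No condition on tails, concentration or independence is needed. The interval also stays at zero when the coefficient is nonzero but below an explicit threshold, so its coverage there tends to zero.
2. No prior gives honest intervals of length $O(n^{-1/2})$ at the false covariates at two different levels above $1/2$.
3. For a normalized Gaussian design with $p\ge(1+c)n$ and known variance, one level is attainable under the sparsity condition $s\log p=o(n)$ of [13]. The posterior mean keeps the nearly optimal rate.

If $s\log^3p=o(n)$ in the last setting, the lower and upper bounds identify the threshold with its exact constant.

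The closest earlier results concern particular priors. For the horseshoe in the normal means model, van der Pas, Szabó and van der Vaart [15] showed that marginal intervals cover very small and large means but fail in between; see also [10]. Yang [18] constructed a prior that gives a valid interval for one prespecified coefficient when $s\log p=o(\sqrt n)$, and Castillo et al. [2] treated a prespecified block by variational methods. Chen, Fang and Liu [4] obtained valid intervals for each coefficient by correcting posterior draws, but the corrected law is not a posterior. Other limits on what one posterior can do appear in [7, 12]. To our knowledge, the conjecture has not been addressed for general priors.

Section 2 presents the impossibility results. Section 3 constructs the prior with one honest level, and Section 4 concludes. The proofs are in the Appendix.

## 2 Main Theoretical Results

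*Notation.* We write $a\prec b$ if $a/b\to0$, and $a\preccurlyeq b$ if $a/b$ is bounded. The columns $x_j$ of $X$ satisfy $\|x_j\|^2=n$. The design may be random and independent of $\varepsilon$, in which case probabilities include it. The true noise level is fixed, and we scale it to $\sigma^*=1$. For a constant $c_0>0$, let
$$\mathcal B_n=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_\infty\le p^{c_0}\}.$$
A prior is any probability measure for $(\beta,\sigma)$, possibly depending on $n$ and $X$. Known variance corresponds to a point mass at $\sigma=1$. With $D_n=(X,y)$, the equal-tailed credible interval is
$$CI_j(\alpha)=\{x:\ \pi(\beta_j\le x\mid D_n)\ge\alpha/2,\ \ \pi(\beta_j\ge x\mid D_n)\ge\alpha/2\}.$$
The intervals are *honest at $\alpha$* if
$$\liminf_n\ \inf_{\beta\in\mathcal B_n}\ \min_j\ P_\beta\{\beta_j\in CI_j(\alpha)\}\ge1-\alpha .$$

### 2.1 Super-efficiency under Shrinkage Priors

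The mechanism is as follows. The data enter the posterior only through the likelihood. Hence the posterior can react to a shift of $y$ along $x_j$ only if its fitted vector moves along $x_j$. A consistent fit can do so in few directions, so the posterior ignores the evidence about most coefficients.

Let $\hat\beta=E(\sigma^{-2}\beta\mid D_n)/E(\sigma^{-2}\mid D_n)$. This is the Bayes estimator for scaled quadratic loss, and it is the posterior mean when the variance is known. Let $\sqrt{\log p/n}\preccurlyeq\epsilon_n\prec1$. Condition $A_1$ requires that **one** of the following holds, uniformly over $\beta^*\in\mathcal B_n$.

- $A_1(1)$: $n^{-1/2}\|X(\hat\beta-\beta^*)\|=O_P(\epsilon_n)$ and $E(|\sigma^{-2}-1|\mid D_n)=O_P(\epsilon_n)$.
- $A_1(2)$: for every $M_n\to\infty$, $\ \pi\big(n^{-1/2}\|X(\beta-\beta^*)\|+|\sigma-1|>M_n\epsilon_n\mid D_n\big)=o_P(1)$.

Throughout this section, fix $\beta^*\in\mathcal B_n$ with at most $s-1$ nonzero entries, and a nonrandom set $A$ of $N$ false covariates. For an integer $k$, put $L_n=\log(N/k)$ and $T_n=\sqrt{2L_n}$. Let $\kappa_n$ be a number that, with probability tending to one, bounds $\lambda_{\max}(X_F^TX_F/n)$ for all $|F|\le k$.

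- $A_2$: $\ L_n\to\infty$, $\ \epsilon_nL_n\to0$, and $\ n\epsilon_n^2\kappa_nL_n\prec k$.

**Remark.** The priors of [13] satisfy $A_1(2)$ with $\epsilon_n=\sqrt{s\log p/n}$, by Theorems 2.1 and 2.2 there and their proofs. For a normalized Gaussian design with $p\succcurlyeq n$ and $s\log p\prec n$, Lemma A.1 gives $\kappa_n\preccurlyeq1+k\log(ep/k)/n$. Let $A$ consist of all false covariates. Then $A_2$ holds for any $\epsilon_n\prec1$, with $k=\lceil p\sqrt{\epsilon_n}\rceil$. If $r=n\epsilon_n^2$ satisfies $\epsilon_n\log(p/r)\to0$, it also holds with $k=\lceil r\log^2(p/r)\rceil$, and then
$$T_n\sim\sqrt{2\log(p/r)}.\tag{2.1}$$

Call a prior *unimodal* if, for every $j$, the conditional law of $\beta_j$ given $(\beta_{-j},\sigma)$ is symmetric and unimodal about zero. An atom at zero is allowed. This covers every prior whose coordinates are independent, symmetric and unimodal given hyperparameters. Examples are the Laplace, Student, horseshoe, Dirichlet–Laplace, two-Gaussian and usual spike-and-slab priors, with any hyperprior.

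Let $J$ be uniform on $A$ and independent of $(X,\varepsilon)$. Let $P_t$ be the law of $J$ and the data when the true vector is $\beta^*+te_J/\sqrt n$.

**Theorem 2.1 (Super-efficiency).** *Assume $A_1$ and $A_2$, and let the prior be unimodal. For all $\alpha,\delta\in(0,1)$ and $\eta>0$,*
$$\inf_{|t|\le(1-\delta)T_n}P_t\Big\{0\in CI_J(\alpha)\subset\big[-\eta/\sqrt n,\ \eta/\sqrt n\big]\Big\}\to1 .$$

The case $t=0$ is the conjecture. For $\eta<|t|\le(1-\delta)T_n$ the coverage tends to zero. Thus no choice of unimodal prior removes the beta-min condition from the coverage result of [13]. If the columns are iid, the prior is exchangeable and does not depend on $X$, and $A$ contains all false covariates, then by symmetry the theorem applies to each false covariate separately. In general we can count the exceptions.

**Corollary 2.2.** *Assume $A_1$ and let the prior be unimodal. Suppose that $\kappa_n$ is bounded for some $k\succ n\epsilon_n^2$. For every $\eta>0$, all but $O(n\epsilon_n^2)$ false covariates $j$ satisfy*
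$$P_{\beta^*}\big\{0\in CI_j(\alpha)\subset[-\eta/\sqrt n,\eta/\sqrt n]\big\}\ge1-\eta .$$

The order $n\epsilon_n^2$ cannot be reduced. Take $X^TX=nI$ and known variance. Give $\lfloor n\epsilon_n^2\rfloor$ coordinates very wide Gaussian priors, and give the others a consistent shrinkage prior. Then $A_1$ still holds, and the chosen coordinates have the classical intervals.

If the whole posterior contracts in $L_2$, narrowness of most intervals follows simply by counting. Theorem 2.1 needs only a consistent point prediction, and it also determines the coverage.

### 2.2 Honest Intervals under an Arbitrary Prior

We now drop all conditions on the shape of the prior.

**Theorem 2.3.** *Assume $A_1$ and $A_2$, and suppose that the intervals are honest at some $\alpha<1/2$. Fix $\delta\in(0,1)$ and let $t=(1-\delta)T_n$.*

*(i) For every $\alpha'<\alpha$,*
$$\liminf_n P_0\Big\{CI_J(\alpha')\supset\big[-t/\sqrt n,\ t/\sqrt n\big]\Big\}\ge1-2\alpha .$$

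*(ii) The honest intervals themselves satisfy*
$$\liminf_n\ \max_{t'\in\{-t,t\}}P_{t'}\big\{\sqrt n\,|CI_J(\alpha)|\ge t\big\}\ge\tfrac12-\alpha .$$

Since $T_n\to\infty$, part (i) gives the following.

**Corollary 2.4 (At most one level).** *Under $A_1$ and $A_2$, there is at most one $\alpha\in(0,1/2)$ such that the intervals are honest at $\alpha$ and $|CI_J(\alpha)|=O_P(n^{-1/2})$ under $P_0$.*

For example, suppose that the 95% intervals of the false covariates have the usual length. Then the 90% intervals cannot be honest. De-biased confidence intervals face no such restriction.

Part (i) also shows what an honest prior must look like. With probability at least $1-2\alpha-o(1)$, the posterior of a typical false coefficient puts mass nearly $\alpha/2$, or more, beyond each of $\pm t/\sqrt n$. The next section builds a prior of this kind.

## 3 A Consistent Prior with Honest Credible Intervals

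We work under the following condition.

- $A_3$: the columns $x_j$ are independent and uniform on the sphere of radius $\sqrt n$; $\ p\ge(1+c_1)n$ for a constant $c_1>0$; $\ s\log p\prec n$; and $\sigma^*=1$ is known.

### 3.1 Construction

Fix $\alpha,\delta\in(0,1)$ and a number $1\le r_0\le s\log p$. The choice $r_0=1$ requires no knowledge of $s$. Put
$$w=(r_0/p)^{1+\delta},\qquad b=\log(1/w),\qquad \bar s=\lfloor c_2n/\log(ep/n)\rfloor,$$
where $c_2<c_1$ is a small constant. Let $g$ be the Cauchy density with scale $b$.

Draw $\gamma_1,\dots,\gamma_p$ independently from $(1-w)\delta_0+w\,g$, conditioned on the support $S$ of $\gamma$ having size at most $\bar s$. The vector $\gamma/\sqrt n$ has an ordinary spike-and-slab prior.

For each $|S|\le\bar s$, choose a vector $\zeta_S$, as a function of $X_{S^c}$, that vanishes on $S$ and satisfies
$$X\zeta_S=0,\qquad \min_{j\notin S}|\zeta_{S,j}|=1 .$$
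Such a vector exists almost surely, because $p-|S|>n$. Let $K\ge p^{c_0+1}$. Independently of $\gamma$, let $\tau$ equal $-1,0,1$ with probabilities $\alpha/2,\ 1-\alpha,\ \alpha/2$. Our prior is the law of
$$\beta=(\gamma+\tau K\zeta_S)/\sqrt n .\tag{3.1}$$

The likelihood does not depend on $\tau$. The posterior of $X\beta$ and the posterior mean of $\beta$ are therefore those of the spike-and-slab prior. The quantiles are different. The spike now places exactly $\alpha/2$ of its mass in each far tail, so it cancels from the quantile equation. The slab then determines the endpoints, however small its posterior weight is.

### 3.2 Coverage and Length

Let $z_{\alpha/2}$ be the upper normal quantile, and let
$$I_j=\beta_j^*+x_j^T\varepsilon/n+\big[-z_{\alpha/2}/\sqrt n,\ z_{\alpha/2}/\sqrt n\big].$$
This is the least squares interval one would use if all other coefficients were known. It is also the first-order form of the de-biased interval.

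**Theorem 3.1.** *Assume $A_3$ and use the prior (3.1). The following hold uniformly over $\beta^*\in\mathcal B_n$ and $j\le p$.*

*(i) Both $A_1(1)$ and $A_1(2)$ hold with $\epsilon_n=\sqrt{s\log p/n}$, and $\|\hat\beta-\beta^*\|=O_P(\epsilon_n)$.*

*(ii) Up to errors $o_P(n^{-1/2})$ in the endpoints,*
$$I_j\subset CI_j(\alpha)\subset\operatorname{conv}(I_j\cup\{0\}).$$
*In particular, the intervals are honest at $\alpha$. At false covariates their length is of exact order $n^{-1/2}$.*

*(iii) If $\sqrt n|\beta_j^*|\ge(1+\delta)\sqrt{2\log(1/w)}$, the endpoints of $CI_j(\alpha)$ and $I_j$ differ by $o_P(n^{-1/2})$. This part also holds for the spike-and-slab prior itself.*

The theorem refutes the conjecture for general priors: the point estimator is nearly optimal, yet no interval is shorter than the efficient one, to first order. For a false covariate, the 95% interval asymptotically coincides with $I_j$ with probability at least 0.95. Intervals extended to reach a fixed point go back to Pratt [11].

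The proof shows that $CI_j(\alpha)$ contains the credible interval of $\gamma_j/\sqrt n$ *given that covariate $j$ is included*. This is close to the separate procedure suggested in [13]. At one level, that procedure can therefore be absorbed into the prior.

The posterior of (3.1) does not contract in $L_2$, since it has mass $\alpha$ far from the truth. Theorem 2.3(i) shows that distant mass is unavoidable. Our counterexample thus concerns consistent point estimation, as the conjecture does.

It is unimodality, and not symmetry alone, that produces super-efficiency.

**Proposition 3.2.** *Under $A_3$, there is a proper prior that is invariant under changing the sign of any single coefficient and satisfies (i)–(iii) of Theorem 3.1.*

Finally, the bounds of Sections 2 and 3 meet, including the constant.

**Corollary 3.3.** *Assume $A_3$ and $s\log^3p\prec n$. Put $T^*=\sqrt{2\log\{p/(s\log p)\}}$, and consider priors that satisfy $A_1$ with $\epsilon_n=\sqrt{s\log p/n}$. Fix $\delta\in(0,1)$ and $\alpha<1/2$.*

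*(i) For every unimodal prior, the coverage under $P_t$ tends to zero when $\delta\le|t|\le(1-\delta)T^*$ and $A$ contains all false covariates. For some unimodal prior, the coverage tends to $1-\alpha$ whenever $\sqrt n|\beta_j^*|\ge(1+\delta)T^*$.*

*(ii) For every prior that is honest at $\alpha$, there are $\beta^*\in\mathcal B_n$ and $j$ such that $|CI_j(\alpha)|\ge(1-\delta)T^*/\sqrt n$ with probability bounded away from zero. For some prior that is honest at $\alpha$, $\ |CI_j(\alpha)|\le(1+\delta)T^*/\sqrt n$ with probability tending to one, uniformly in $\beta^*$ and $j$.*

This follows from (2.1), Theorems 2.1 and 2.3, and Theorem 3.1 applied with $r_0=s\log p$ and a smaller $\delta$.

## 4 Conclusion

Under our consistency and design conditions, the super-efficiency observed in [13] is shared by every unimodal prior. Changing the tails, scale or hyperprior cannot cure it. Outside this class, a posterior can give honest intervals of the usual length at the false covariates, at one level above $1/2$ but not at two.

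The prior (3.1) depends on the level and the design, and is meant to mark this boundary rather than to be used in practice. We constructed it for known variance and independent columns. Correlated designs, unknown variance in the construction, and highest density regions are not treated here.

## Appendix A: Proofs of the Main Theorems

Write $\theta=\sqrt n\beta$, $V=X/\sqrt n$ with unit columns $v_j$, and $Z_j=\langle v_j,\varepsilon\rangle\sim N(0,1)$. For a measure $\Pi$, write $\Pi f=\int f\,d\Pi$. When a parameter is drawn from a posterior, $o_P$ refers to the joint law of the data and the draw. Uniform statements are proved along arbitrary sequences. The constants $c,C$ may change from line to line.

**Lemma A.1.** *Let the columns be as in $A_3$, with $p\succcurlyeq n$ and $\log p\prec n$. For any sequence $k\le p$, with probability tending to one:*

*(a) $\lambda_{\max}(V_F^TV_F)\le C\{1+k\log(ep/k)/n\}$ for all $|F|\le k$;*

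*(b) if $p\ge n$ and $c_2$ is small, then $\|Va\|\ge\|a\|/2$ whenever $\|a\|_0\le2\bar s$.*

*Proof.* The largest singular value of an $n\times k$ standard Gaussian matrix exceeds $\sqrt n+\sqrt k+x$ with probability at most $e^{-x^2/2}$. For $k\le n$, the same bound holds for the smallest falling below $\sqrt n-\sqrt k-x$ [6, Theorem II.13]. Take a union bound over the at most $(ep/k)^k$ subsets of size $k$. Then normalize the columns, whose norms are uniformly $(1+o(1))\sqrt n$. ∎

### A.1 Proofs for Section 2

Let $\Pi_t$ be the posterior given $y=V\theta^*+\varepsilon+tv_J$, with the same $(X,\varepsilon,J)$ for all $t$. Put $\Delta=V(\theta-\theta^*)$, $U=\langle v_J,\Delta\rangle$ and $Z=Z_J$.

**Lemma A.2.** *Assume $A_1$ and $A_2$, with any prior. If $|t|\le(1-\delta)T_n$, then $\|\Pi_t-\Pi_0\|_{TV}=o_P(1)$. Moreover, $U=o_P(1)$ and $\sigma=1+o_P(1)$ for a draw from $\Pi_0$.*

*Proof.* Put $r=n\epsilon_n^2$, and first assume $A_1(1)$. Let $m(e)$ and $\omega(e)$ be the posterior means of $\sigma^{-2}\Delta$ and $\sigma^{-2}$ given $y=V\theta^*+e$. Write $m_t$ and $\omega_t$ for their values at $e=\varepsilon+tv_J$. The shifted vector lies in $\mathcal B_n$, and $t^2\le2\log p\preccurlyeq r$. Hence
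$$\|m_t\|=O_P(\sqrt r),\qquad \omega_t=1+O_P(\epsilon_n).\tag{A.1}$$

**Part I.** We show that
$$T_n\langle v_J,m_t\rangle=o_P(1).\tag{A.2}$$
By $A_2$, we can choose $M\to\infty$ with $2M^4r\kappa_nL_n\le k$. Define
$$\mathcal L(e)=\{j\in A:\ |\langle v_j,m(e)\rangle|>1/(MT_n)\}$$
if $\|m(e)\|\le M\sqrt r$ and the eigenvalue bound holds. Otherwise let $\mathcal L(e)$ be empty. If $\mathcal L(e)$ had $k$ elements, summing squares over them would give $k/(M^2T_n^2)<\kappa_nM^2r$, a contradiction. So $|\mathcal L(e)|<k$.

Given $X$ and $J=j$, the law of $\varepsilon+tv_j$ has density $\exp\{t\langle v_j,e\rangle-t^2/2\}$ with respect to $N(0,I_n)$. At the observed point its logarithm is $t^2/2+tZ$. Since $t^2/2\le(1-\delta)^2L_n$, this is at most $(1-\delta)L_n$ with probability tending to one. Changing measure on that event gives
$$P\{J\in\mathcal L(\varepsilon+tv_J)\}\le o(1)+e^{(1-\delta)L_n}\,\frac{E|\mathcal L(\varepsilon)|}{N}\le o(1)+e^{-\delta L_n}\to0 .$$
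Together with (A.1), this proves (A.2).

**Part II.** Bayes' formula gives $d\Pi_t/d\Pi_0=e^{\ell_t}/\Pi_0e^{\ell_t}$, where
$$\ell_t=(tU-tZ-t^2/2)/\sigma^2 .$$
The normalizing constant cancels in the symmetrized Kullback–Leibler divergence, so
$$\begin{aligned}KL(\Pi_t\|\Pi_0)+KL(\Pi_0\|\Pi_t)&=\Pi_t\ell_t-\Pi_0\ell_t\\&=t\langle v_J,m_t-m_0\rangle-(tZ+t^2/2)(\omega_t-\omega_0).\end{aligned}$$
The first term is $o_P(1)$, by (A.2) at $t$ and at $0$. The second is $O_P(L_n\epsilon_n)=o_P(1)$. Pinsker's inequality gives the first assertion.

Now take $t=1$ and put $W=\ell_1-\Pi_0\ell_1$. Then
$$\Pi_0(e^W-1-W)=\exp\{KL(\Pi_0\|\Pi_1)\}-1=o_P(1).$$
The function $e^x-1-x$ is nonnegative and bounded away from zero outside each neighborhood of $0$. Hence $W=o_P(1)$. By (A.1) and (A.2), $\Pi_0\ell_1=-Z-1/2+o_P(1)$. Also $\sigma=1+o_P(1)$, by $A_1(1)$. Therefore $U=\sigma^2\ell_1+Z+1/2=o_P(1)$.

**Part III.** Assume $A_1(2)$ instead. Choose $M'\to\infty$ so slowly that $M'\epsilon_n\to0$ and $A_2$ holds with $M'\epsilon_n$ in place of $\epsilon_n$. The set
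$$H=\{\|\Delta\|\le M'\sqrt r,\ |\sigma-1|\le M'\epsilon_n\}$$
has posterior probability $1-o_P(1)$ under both $\Pi_0$ and $\Pi_t$. Condition the prior on $H$. The bounds (A.1), with rate $M'\epsilon_n$, then hold deterministically, and $\sigma\to1$. Parts I and II use nothing else. Their conclusions pass to the original posteriors, because conditioning changed these by $o_P(1)$ in total variation. ∎

**Proof of Theorem 2.1.** By Khinchine's theorem, a symmetric unimodal law is a mixture of uniform laws on $[-\lambda,\lambda]$, $\lambda\ge0$. Adjoin to the prior such a variable $\lambda$ for $\theta_J$ given $(\theta_{-J},\sigma)$. Draw from $\Pi_0$, and condition on $\mathcal G=(X,\varepsilon,J,\theta_{-J},\sigma,\lambda)$.

We have $U=\theta_J+d$, where $d$ is $\mathcal G$-measurable. As a function of $\theta_J$, the likelihood is proportional to $\exp\{-(Z-U)^2/(2\sigma^2)\}$. Thus, given $\mathcal G$, the variable $U$ is $N(Z,\sigma^2)$ restricted to $I=[d-\lambda,d+\lambda]$.

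On the event $\mathcal E=\{|Z|\le M,\ 1/2\le\sigma\le2\}$, this normal density varies on $[-1,1]$ by at most a factor $C_M$. Let $0<a\le\eta\le1/2$. If $\lambda\ge\eta$ and $I$ meets $[-a,a]$, then $I\cap[-1,1]$ has length at least $\eta$. Hence $P(|U|\le a\mid\mathcal G)\le2aC_M/\eta$ on $\mathcal E\cap\{\lambda\ge\eta\}$, and
$$P(\lambda\ge\eta,\ \mathcal E)\le P(|U|>a)+2aC_M/\eta .$$
Let $n\to\infty$ using Lemma A.2, then $a\to0$, then $M\to\infty$. This gives $\lambda=o_P(1)$. Consequently $\theta_J=o_P(1)$ and $d=U-\theta_J=o_P(1)$.

When $\lambda>0$, the conditional log-density of $\theta_J$ varies on $[-\lambda,\lambda]$ by at most $2\lambda(|Z|+|d|+\lambda)/\sigma^2=o_P(1)$. When $\lambda=0$, we have $\theta_J=0$. Averaging over $\mathcal G$ given the data, we obtain
$$\Pi_0(\theta_J\ge0)\ge\tfrac12-o_P(1),\qquad \Pi_0(\theta_J\le0)\ge\tfrac12-o_P(1),\qquad \Pi_0(|\theta_J|>\eta)=o_P(1).$$
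By Lemma A.2 the same relations hold for $\Pi_t$. Since $0<\alpha/2<1/2$, the theorem follows. ∎

**Proof of Corollary 2.2.** Put $r=n\epsilon_n^2$ and suppose that the claim fails. Along a subsequence, choose a set $A$ of $N$ exceptional covariates with $N/r\to\infty$. We may let this ratio grow so slowly that the eigenvalue bound holds for sets of size $N$ and $\epsilon_n\log(N/r)\to0$. Then $A_2$ holds with $k=\lceil\sqrt{Nr}\rceil$. Theorem 2.1 at $t=0$ contradicts the choice of $A$. ∎

**Proof of Theorem 2.3.** By honesty at $t$ and at $-t$, the event
$$\mathcal E=\{\Pi_t(\theta_J\ge t)\ge\alpha/2,\ \ \Pi_{-t}(\theta_J\le-t)\ge\alpha/2\}$$
has probability at least $1-2\alpha-o(1)$. By Lemma A.2, on $\mathcal E$ both $\Pi_0(\theta_J\ge t)$ and $\Pi_0(\theta_J\le-t)$ are at least $\alpha/2-o_P(1)$. Since $\alpha'<\alpha$, this proves (i).

For (ii), let $a$ be a median of $\theta_J$ under $\Pi_0$. By Lemma A.2, with probability tending to one, $a$ lies in the credible intervals for $\theta_J$ under both $\Pi_t$ and $\Pi_{-t}$. With probability at least $1-2\alpha-o(1)$, these intervals also contain $t$ and $-t$ respectively. Since $\max(|t-a|,|t+a|)\ge t$, one of them then has length at least $t$. The two probabilities in (ii) therefore sum to at least $1-2\alpha-o(1)$. ∎

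### A.2 Proofs for Section 3

We first choose $\zeta_S$, with an extra property needed for Proposition 3.2. Almost surely, any $n$ columns of $V$ are linearly independent. Let $F$ be a nonempty proper subset of $S^c$. Take $n+1$ columns in $S^c$ that meet both $F$ and its complement. The linear relation among them has all coefficients nonzero, so it is a null vector $\zeta$ with $V_F\zeta_F\ne0$.

The kernel of $V_{S^c}$ is not a finite union of proper subspaces. We can therefore choose $\zeta_S$ in it with
$$V_F\zeta_{S,F}\ne0\quad\text{for every nonempty proper }F\subset S^c .\tag{A.3}$$
Singletons $F$ show that all entries on $S^c$ are nonzero, and we rescale.

From now on, $\Pi$ is the posterior of $\gamma$, and $\Pi^j=\Pi(\cdot\mid\gamma_j\ne0)$. Put $\Delta=V(\gamma-\theta^*)$, and let $S^*$ be the true support. The next lemma uses the usual variational argument for exponential weights; see, e.g., [5].

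**Lemma A.3.** *For $Q=\Pi$ or $Q=\Pi^j$,*
$$E\,Q|S|\le Cs\log p/\log(1/w),\qquad E\,Q\|\Delta\|^2\le Cs\log p .$$

*Proof.* Condition on $X$. Let $\nu$ be the product prior before the restriction on $|S|$. When $Q=\Pi^j$, let coordinate $j$ have density $g$ under $\nu$. Then
$$dQ=\mathcal Z^{-1}e^{\langle\varepsilon,\Delta\rangle-\|\Delta\|^2/2}\,1(|S|\le\bar s)\,d\nu .$$

Let $H$ be the set on which $\|\gamma-\theta^*\|_\infty\le1/(s+1)$ and $S=S^*$, or $S=S^*\cup\{j\}$ when $Q=\Pi^j$. On $H$ we have $\|\Delta\|\le1$ and $|S|\le\bar s$. Since $pw\le s\log p$, $\|\theta^*\|_\infty\le\sqrt n\,p^{c_0}$ and $g(x)\ge1/\{\pi b(1+x^2)\}$, we have $-\log\nu(H)\le Cs\log p$. Jensen's inequality on $H$ gives
$$E\log\mathcal Z\ge\log\nu(H)-\tfrac12\ge-Cs\log p .\tag{A.4}$$

Put $a=\delta\log(p/r_0)$. The likelihood ratio has mean one, so two applications of Jensen's inequality give
$$a\,E\,Q|S|\le E\log Qe^{a|S|}\le\log\nu e^{a|S|}-E\log\mathcal Z\le a+pwe^a+Cs\log p .$$
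As $pwe^a=r_0$ and $a=\delta\log(1/w)/(1+\delta)$, the first bound follows.

Let $\mathsf P_S$ be the projection onto the span of $V_{S\cup S^*}$. From $KL(Q\|\nu)\ge0$,
$$\log\mathcal Z\le Q\{\langle\varepsilon,\Delta\rangle-\|\Delta\|^2/2\}\le Q\{\|\mathsf P_S\varepsilon\|^2-\|\Delta\|^2/4\}.\tag{A.5}$$
For every $S$, we have $\|\mathsf P_S\varepsilon\|^2\le4|S|\log(\sqrt2/w)+4W$, where
$$W=\log\sum_{S'}(w/\sqrt2)^{|S'|}\exp\{\|\mathsf P_{S'}\varepsilon\|^2/4\}.$$
Since $Ee^{\chi_k^2/4}=2^{k/2}$, we get $EW\le\log\{2^{s/2}(1+w)^p\}\le Cs\log p$. Taking expectations in (A.5), and using (A.4) and the first bound, gives the second bound. ∎

The next lemma is a leave-one-out argument, in the spirit of [8] for the de-biased Lasso and [17] for posterior marginals. Put
$$\Delta_{-j}=\sum_{i\ne j}(\gamma_i-\theta_i^*)v_i,\qquad R=\langle v_j,\Delta_{-j}\rangle,\qquad d=Z_j-R,\qquad h=\theta_j^*+d .$$

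**Lemma A.4.** *For a draw from $\Pi^j$, $\ R=o_P(1)$. For a draw from $\Pi$, $\ R=o_P(\sqrt{\log(1/w)})$ and $P(|S|<\bar s)\to1$.*

*Proof.* For large $n$, $\log(1/w)\ge\log(ep/n)$. Lemma A.3 and $s\log p\prec n$ then give $P(|S|<\bar s)\to1$.

On the event of Lemma A.1(b), $\|\Delta_{-j}\|\le\|\Delta\|+\|\gamma-\theta^*\|\le3\|\Delta\|$. Fix $r_1$ with $s\log p\prec r_1\prec n$. By Lemma A.3, $\|\Delta_{-j}\|^2\le r_1$ with probability tending to one under either posterior.

Let $\Pi^\circ$ be the law of $\gamma_{-j}$ proportional to the product prior times
$$\exp\{-\|\varepsilon-\Delta_{-j}\|^2/2\}\,1(\|\gamma_{-j}\|_0<\bar s).$$
It does not depend on $v_j$. Integrating out $\gamma_j$ shows that, under $\Pi^j$, the law of $\gamma_{-j}$ has density $M_1(d)/\Pi^\circ M_1$ with respect to $\Pi^\circ$, where
$$M_1(d)=\int e^{xd-x^2/2}g(\theta_j^*+x)\,dx .$$
Because $|(\log g)'|\le1/b\le1$,
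$$c\,g(\theta_j^*)\le M_1(d)\le C\,g(\theta_j^*)\,e^{d^2}.$$
The lower bound follows by pairing $x$ with $-x$. The density is thus at most $Ce^{d^2}$.

Under $\Pi$, on $\{\|\gamma_{-j}\|_0<\bar s\}$, the density is at most $M(d)/\Pi^\circ M$, where
$$M(d)=wM_1(d)+(1-w)e^{d^2/2-h^2/2}.$$
Since $e^{-h^2/2}\le Cb\,g(h)\le Cb\,g(\theta_j^*)e^{|d|}$, this density is at most $C(b/w)e^{d^2}$.

Put $a=1$ for $\Pi^j$, and $a=\sqrt{\log(1/w)}$ for $\Pi$. In both cases the density is at most $C\exp(2a^2+2Z_j^2+2R^2)$.

Under $\Pi^\circ$, the vectors $\Delta_{-j}$ and $v_j$ are independent. The even moments of a coordinate of $\sqrt n\,v_j$ are at most those of $N(0,1)$. Hence $E[e^{nR^2/(4r_1)}\mid\Delta_{-j}]\le\sqrt2$ whenever $\|\Delta_{-j}\|^2\le r_1$. For fixed $\eta,B>0$, changing measure to $\Pi^\circ$ gives
$$\begin{aligned}&P\big(|R|>\eta a,\ |Z_j|\le B,\ \|\Delta_{-j}\|^2\le r_1,\ \|\gamma_{-j}\|_0<\bar s\big)\\&\qquad\le C\exp\Big\{2a^2+2B^2-\Big(\frac n{4r_1}-2\Big)\eta^2a^2\Big\}\to0 .\end{aligned}$$
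Letting $B\to\infty$ completes the proof. ∎

**Proof of Theorem 3.1.** Since $V\zeta_S=0$, the variable $\tau$ keeps its prior law under the posterior and is independent of $\gamma$. Hence $X\beta=V\gamma$ and $\sqrt n\hat\beta=\Pi\gamma$. Part (i) follows from Lemmas A.3 and A.1(b) and Jensen's inequality.

For (ii), note that under $\Pi^j$, given $\gamma_{-j}$, the density of $\gamma_j$ is proportional to $e^{-(x-h)^2/2}g(x)$. Since $|(\log g)'|\le1/b$, this law is within $O(1/b)$ of $N(h,1)$ in total variation, uniformly in $h$. By Lemma A.4, $h=\theta_j^*+Z_j+o_P(1)$.

Let $F_1$ be the distribution function of $\gamma_j$ under $\Pi^j$. It is continuous and strictly increasing, and we have shown that
$$\sup_x|F_1(x)-\Phi(x-\theta_j^*-Z_j)|=o_P(1).\tag{A.6}$$
Its $\alpha/2$ and $1-\alpha/2$ quantiles $l_1,u_1$ are therefore $\theta_j^*+Z_j\mp z_{\alpha/2}+o_P(1)$. With probability tending to one, they lie in $(-K_0+1,K_0-1)$, where $K_0=p^{c_0+1}$.

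Let $q=\Pi(\gamma_j\ne0)>0$, and let $F$ be the posterior distribution function of $\theta_j$. If $\gamma_j\ne0$, then $\theta_j=\gamma_j$. If $\gamma_j=0$, then $\theta_j$ is zero with probability $1-\alpha$, and it lies in each of $(-\infty,-K]$ and $[K,\infty)$ with probability $\alpha/2$. For $|x|<K_0$ we thus have the exact identity
$$F(x)-\frac\alpha2=q\Big\{F_1(x)-\frac\alpha2\Big\}+(1-q)(1-\alpha)\,1(x\ge0).\tag{A.7}$$
The right side is negative for $x<\min(l_1,0)$ and nonnegative for $x\ge l_1$. So the lower endpoint of $\sqrt n\,CI_j(\alpha)$ lies in $[\min(l_1,0),\,l_1]$. In the same way, the upper endpoint lies in $[u_1,\,\max(u_1,0)]$. This proves the inclusions in (ii). Honesty follows from
$$P(l_1\le\theta_j^*\le u_1)\to P(|Z_j|\le z_{\alpha/2})=1-\alpha .$$

For (iii), suppose that $\|\gamma_{-j}\|_0<\bar s$. The conditional posterior odds of $\gamma_j\ne0$ are
$$\frac w{1-w}\,e^{h^2/2}\int e^{-(x-h)^2/2}g(x)\,dx\ \ge\ \frac{c\,w\,e^{h^2/2}}{b(1+h^2)} .$$
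By Lemma A.4, with probability tending to one under $\Pi$, the size condition holds and $|h|\ge(1+\delta/2)\sqrt{2\log(1/w)}$. The odds then diverge, so $q=1-o_P(1)$. The posterior distribution functions of both $\theta_j$ and $\gamma_j$ are uniformly within $1-q$ of $F_1$. Now apply (A.6). ∎

**Proof of Proposition 3.2.** Let $\nu$ be the prior of $\gamma$, and let $\odot$ denote the entrywise product. Give $\theta$ the prior proportional to
$$\int\Big[(1-\alpha)\delta_\gamma+\frac\alpha2\sum_{e\in\{-1,1\}^{S^c}}\delta_{\gamma+Ke\odot\zeta_S}\Big]\nu(d\gamma).$$
This finite measure is invariant under each sign change. The term $\delta_\gamma$ and the two constant sign patterns together form the prior (3.1).

For a nonconstant pattern, let $F=\{i:e_i=1\}$. Then $V(e\odot\zeta_S)=2V_F\zeta_{S,F}$, which is nonzero by (A.3) and independent of $V_S$. As $|S|<n$, it almost surely lies outside the span of $V_S$. Let $\rho>0$ be the least distance from such a vector to the corresponding span, over the finitely many pairs $(S,e)$.

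Fix $n$ and $V$, and let $\|y\|\le p^{c_0+2}$. This bound holds with probability tending to one. Each $V_S$ has full column rank and the slab density is bounded. The nonconstant patterns therefore contribute at most
$$C(1+K)\exp\{-(K\rho-\|y\|)_+^2/2\}$$
to the unnormalized posterior mass and first absolute moment, where $C$ may depend on $n$ and $V$. The mass contributed by (3.1) is bounded below and does not depend on $K$. As $K\to\infty$, the new posterior thus approaches that of (3.1) in total variation and in mean, uniformly over these $y$.

On $(-K_0,K_0)$, the function $F$ in (A.7) does not depend on $K$. Its slope is bounded below there, uniformly over these $y$, so the credible endpoints also converge uniformly whenever $l_1,u_1\in(-K_0+1,K_0-1)$. Choose $K=K(n,V)$ so large that the differences in total variation, in the means of $\theta$ and $V\theta$, and in all these endpoints are below $1/n$. Parts (i)–(iii) then carry over. ∎
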